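# A Resolution Limit for Grouped Fixed-Effects Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recent work suggests that the number of groups $G$ in the grouped fixed-effects (GFE) estimator can be set generously. One may then hope that spare groups will absorb heterogeneity that is not exactly discrete. This paper identifies an obstacle: the global minimizer of the GFE objective spends its spare groups on noise. Consider a static Gaussian panel with $N$ and $T$ of the same order, $d$-dimensional heterogeneity, and one regressor that co-moves with it. The error of the GFE slope is shown to be of order $G^{-2/d}+\sqrt{G/NT}$, from above and from below up to logarithms, simultaneously for all $G\le N/\log^2N$. No rule for choosing $G$ in this range beats the rate $(NT)^{-2/(d+4)}$, which is attained when $d<4$, so no such rule yields $\sqrt{NT}$-consistency. The underlying bounds also cover unequal panel dimensions, small dispersion around true groups, and weakly separated groups. For fixed $T$, under random sampling and mild moment and density conditions, GFE estimates with $G\to\infty$ and $G=o(N)$ approach the minimizers of a Rényi entropy of the residual. In Gaussian designs these are the random-effects limits.

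JEL Classification: C13, C23, C38, C52.

Key words: Grouped Fixed-Effects, Number of Groups, Continuous Heterogeneity, Weak Separation, Quantization, Lower Bounds.

## 1 Introduction

The grouped fixed-effects (GFE) estimator of Bonhomme and Manresa (2015) (hereafter BM) controls for time-varying unobserved heterogeneity by sorting units into $G$ groups, each with its own time path. Few users believe that countries or firms come in exactly $G$ types. The groups are usually understood as an approximation, which should improve as $G$ increases.

González-Casasús (2026) gives a reason to think that increasing $G$ is cheap. When heterogeneity is exactly grouped, spare groups only subdivide the true ones. Under a high-level condition ensuring that these subdivisions fit noise, the slope estimator remains equivalent to the oracle that knows the groups. That paper accordingly recommends taking $G$ large, and reads the stabilization of the estimates across $G$ as evidence that enough groups have been used.

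Together, these two observations suggest that a large $G$ delivers standard inference whether or not the groups are exact. With a scalar latent type, for example, the approximation error is of order $G^{-2}$. In a square panel this is below sampling error as soon as $G\gg\sqrt N$.

This paper shows that the suggestion is false, and that the reason is the very noise-fitting that makes spare groups harmless under exact grouping. Small groups have noisy means, and a unit can lower the objective by joining a group whose noise resembles its own. This reward grows with $G$, and it competes with the reward for joining units with similar effects. There are three results, all for the global minimizer of the GFE objective. The first two concern a static Gaussian panel with polynomially related $N$ and $T$ and one regressor that co-moves with the effects.

Theorem 1 is a *resolution limit*. Suppose there are enough groups to approximate the effects well, and each unit has a partner whose effects differ from its own by about $\delta$ in mean square. If $\delta$ is below $\sqrt{G/NT}$, the estimator fails to remove these differences and the slope is biased by about $\delta$. This holds up to logarithms and a remainder of order $1/T+1/\sqrt{NT}$. The threshold increases with $G$.

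Theorem 2 applies this to $d$-dimensional heterogeneity. When $N$ and $T$ are of the same order, it gives
$$\hat\beta_G-\beta^0\ \approx\ G^{-2/d}+\sqrt{G/NT}$$
from both sides, up to logarithms, for all $G\le N/\log^2N$ at once. No data-driven choice of $G$ in this range has error of smaller order than $(NT)^{-2/(d+4)}$. For $d<4$ this rate is attained, with no logarithmic loss. Confidence intervals of the usual length therefore have coverage tending to zero. They also fail when there are true groups and the dispersion around them vanishes, if its mean square exceeds $(NT)^{-1/2}$ by a power of $N$.

Theorem 3 concerns fixed $T$. It requires random sampling and moment and density conditions, but neither normality nor a correctly specified model. As $G\to\infty$ with $G=o(N)$, the estimates approach the minimizers of a Rényi entropy of the residual vector. If the minimizer is unique, the estimates stabilize whether or not there are any groups. For Gaussian data the limit is that of a random-effects estimator.

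**Related Literature.** Robustness to overspecification is studied by Moon and Weidner (2015) for factors, and by Liu, Shang, Zhang and Zhou (2020) and González-Casasús (2026) for groups. Those results take the model as exact and the fitted dimension as fixed, and nothing here contradicts them. I borrow from the last paper the idea of isolating the fit of a partition to the errors. Its discussion of near-optimal classifications of noise also prompted the main argument below.

Grouping as an approximation is analyzed by Bester and Hansen (2016) for known groups, and by Bonhomme, Lamadon and Manresa (2022) for two-step estimators that classify on a few moments. With time-varying heterogeneity, the latter obtain an expansion with remainder $O_p(1/T+G/N+G^{-2/d})$. Optimizing a bound of this form gives $N^{-2/(d+2)}$ in a square panel, against $N^{-4/(d+4)}$ here. Freeman and Weidner (2023), Beyhum and Mugnier (2025), Freeman and Kristensen (2026) and Chen and Freeman (2026) develop other estimators for continuous heterogeneity, several with $\sqrt{NT}$ inference. To my knowledge, the term $\sqrt{G/NT}$ and a lower bound valid across choices of $G$ are new for the estimator of BM.

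Even, Giraud and Verzelen (2024) show that a separation of a similar order suffices for exact k-means to cluster a high-dimensional mixture with $G$ true components. Theorem 1 instead concerns the number of fitted groups, and applies even with two true ones. Its proof uses Gaussian perturbation in the style of Chatterjee (2014), together with the principle that random optimization problems rarely have near-ties (Beier and Vöcking, 2006). Theorem 3 rests on the quantization theorem of Zador (1982). Minimum-entropy regression is studied as a method in its own right by Wolsztynski, Thierry and Pronzato (2005).

Section 2 sets up the model. Sections 3, 4 and 5 present the three results, and Section 6 draws lessons for practice. Proofs are in the Appendix.

## 2 Model and GFE Estimator

For $i\in[N]$ and $t\in[T]$, let
$$y_{it}=x_{it}\beta^0+\alpha_{it}+v_{it},\qquad x_{it}=\mu_{it}+u_{it}. \tag{1}$$
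Write $\alpha_i,\mu_i,u_i,v_i\in\mathbb R^T$ for the time paths, and set $\langle a,b\rangle_T=T^{-1}\sum_ta_tb_t$ and $\|a\|_T^2=\langle a,a\rangle_T$. The paths $\alpha_i$ may all be different.

Let $\Gamma_G$ be the set of partitions of $[N]$ into $G$ nonempty cells, and let $g_i$ be the cell of unit $i$. The GFE slope $\hat\beta_G$ is the first component of any solution to
$$\min_{b\in\mathbb R,\ a\in\mathbb R^{GT},\ \gamma\in\Gamma_G}\ \sum_{i=1}^N\sum_{t=1}^T(y_{it}-x_{it}b-a_{g_it})^2. \tag{2}$$

**Assumption 1.** *There is a constant $M\ge1$ such that:*

*(a) $N^{1/M}\le T\le N^M$;*

*(b) the vectors $v_i\sim\mathcal N(0,\Sigma_v)$ and $u_i\sim\mathcal N(0,\Sigma_u)$, $i\in[N]$, are mutually independent, and the eigenvalues of $\Sigma_v$ and $\Sigma_u$ lie in $[1/M,M]$;*

*(c) $\alpha_i$ and $\mu_i$ are nonrandom, $\|\alpha_i\|_T\le M$, and for all $i,j$,*
$$\|\mu_i-\mu_j\|_T\le M\|\alpha_i-\alpha_j\|_T,\qquad \langle\mu_i-\mu_j,\alpha_i-\alpha_j\rangle_T\ge M^{-1}\|\alpha_i-\alpha_j\|_T^2 .$$

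Part (b) allows serial correlation and heteroskedasticity over time. Part (c) says that the regressor co-moves with the effects. A lower bound needs a condition of this kind, since leftover heterogeneity causes omitted-variable bias only if it is related to the regressor. The two inequalities hold when $\mu_{it}=m_t(\alpha_{it})$ with $1/M\le m_t'\le M$. In particular they hold when $\mu_{it}=\alpha_{it}$, as in the main simulations of González-Casasús (2026). They also exclude latent structure in the regressor beyond that in the outcome, which is the source of trouble identified in that paper.

The heterogeneity left over by a partition, and its smallest possible average, are
$$A(\gamma)=\sum_{S\in\gamma}\sum_{i\in S}\sum_{t=1}^T(\alpha_{it}-\bar\alpha_{St})^2,\qquad Q_G=\frac1{NT}\min_{\gamma\in\Gamma_G}A(\gamma),$$
where a bar denotes a cell mean. For $G\le N/2$, least squares given the nonrandom partition that attains $Q_G$ has error $O_p(Q_G+(NT)^{-1/2})$. This is the natural oracle when groups are an approximation.

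## 3 The Resolution Limit

Define
$$\tau_G=\sqrt{\frac G{NT}},\qquad r=\frac{\log N}T+\sqrt{\frac{\log N}{NT}},$$
$$\ell_G=1+\log\Big(1+\frac GN\max_i\sum_{j=1}^Ne^{-\|\alpha_i-\alpha_j\|_T^2/\tau_G}\Big).$$
Roughly, $\ell_G$ is the logarithm of the number of average-sized cells that can be filled with units within squared distance $\tau_G$ of a given unit. It always lies between $1$ and $1+\log(1+G)$.

For $\delta>0$, call the effects *$(\delta,K)$-paired* if there is a map $j:[N]\to[N]$, taking no value more than $K$ times, such that
$$\delta/K\le\|\alpha_i-\alpha_{j(i)}\|_T^2\le\delta\quad\text{for all }i.$$
This says that there is heterogeneity at scale $\delta$ throughout the sample.

**Theorem 1.** *Suppose Assumption 1 holds and fix $K\ge1$. There are positive constants $c_0,c_1,c,C$, depending only on $M$ and $K$, such that the following hold with probability approaching one as $N\to\infty$, simultaneously for all $G\le c_0N$.*

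*(a)* $\ cQ_G-Cr\ \le\ \hat\beta_G-\beta^0\ \le\ C\big(Q_G+\tau_G\sqrt{\ell_G}+r\big)$.

*(b) If $G\ge4$, $Q_{\lfloor G/2\rfloor}\le c_1\tau_G$, and the effects are $(\delta,K)$-paired for some $\delta\le c_1\tau_G/\ell_G^4$, then*
$$\hat\beta_G-\beta^0\ \ge\ c\,\delta/\ell_G-Cr .$$

Part (b) is the central result. It applies even when $Q_G=0$, so the bias it describes is not approximation error.

The scale $\tau_G$ has a simple explanation. In a cell of $N/G$ units, the mean error path has squared Euclidean norm of order $GT/N$. Its inner product with the error path of another unit therefore fluctuates by $\sqrt{GT/N}=T\tau_G$. This is what the unit can save by choosing among cells according to their noise. Joining a cell whose effect is at squared distance $\delta$ costs only $T\delta$.

This calculation is not a proof, because the cell means depend on all assignments. The proof instead exchanges the effects of two partners and re-optimizes. If the optimal partition separated partners accurately, the exchange would place a unit in an almost entirely different cell, at almost the same value of the objective. There would thus be many near-ties. A small perturbation of that unit's errors breaks such a tie and improves the optimum on average. But the perturbation can be chosen to preserve the distribution of the data, so it cannot change the expected optimum. Hence near-ties are rare, and partners cannot be accurately separated.

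Theorem 1 also shows that overspecification and weak separation interact when $G$ grows. Let $N=T$, and take two exact groups of equal size with $\|\alpha_i-\alpha_j\|_T^2=N^{-3/4}$ across groups. For any fixed $G\ge2$, part (a) gives $\hat\beta_G-\beta^0=O_p(\log N/N)$. For $G=\lceil N^{3/4}\rceil$, part (b) gives an error of at least $cN^{-3/4}/\log N$ on the same data.

## 4 Continuous Heterogeneity

The next condition says that the effects are $d$-dimensional at scales below $\varepsilon$.

**Assumption 2.** *There are a constant $d>0$ and a sequence $\varepsilon=\varepsilon_{N}\in(0,M]$ such that, for all $i$ and all $s\in(0,1]$ with $Ns^d\ge M\log N$,*
$$M^{-1}Ns^d\le\#\{j:\|\alpha_j-\alpha_i\|_T\le\varepsilon s\}\le MNs^d .$$

The leading example is
$$\alpha_i=\alpha^0_{g_i^0}+\varepsilon\,a(\xi_i). \tag{3}$$
Here there is a fixed number $G^0\ge1$ of true groups with shares bounded away from zero. The types $\xi_i$ are i.i.d. with a density bounded above and below on $[0,1]^d$, and $a(\cdot)$ is bi-Lipschitz for $\|\cdot\|_T$ with fixed constants. By Chernoff's bound and a union bound over $i$ and dyadic $s$, Assumption 2 holds for large $M$ with probability approaching one. The results then apply conditionally on the types.

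With $G^0=1$ and $\varepsilon=1$, this example includes individual effects, interactive effects, and nonlinear factor models. With $\varepsilon\to0$, it describes groups that are almost exact.

Set
$$\bar G=\frac N{\log^2N},\qquad G_*=(NT\varepsilon^4)^{\frac d{d+4}},\qquad \Lambda_G=1+\log(1+G/G_*),$$
$$\rho_*=\varepsilon^2G_*^{-2/d}=\sqrt{G_*/NT}=\varepsilon^{\frac{2d}{d+4}}(NT)^{-\frac2{d+4}}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There are positive constants $G_0,c,C$, depending only on $M$ and $d$, such that with probability approaching one, simultaneously for all $G\le\bar G$:*

*(a)* $\ \hat\beta_G-\beta^0\ge c\big(\varepsilon^2G^{-2/d}+\min\{\varepsilon^2,\tau_G\}\Lambda_G^{-5}\big)-Cr$.

*(b) If $G\ge G_0$, then* $\ \hat\beta_G-\beta^0\le C\big(\varepsilon^2G^{-2/d}+\tau_G\Lambda_G^{1/2}+r\big)$.

The factor $\Lambda_G$ is bounded for $G\lesssim G_*$, so the two bounds match up to constants at the best $G$. Since they hold simultaneously in $G$, they apply to every selection rule.

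**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $G_*\ge N^\kappa$ for some $\kappa>0$, and $T\rho_*/\log N\to\infty$.*

*(a) For every possibly data-dependent $\widehat G\le\bar G$,*
$$\mathbb P(\hat\beta_{\widehat G}-\beta^0\ge c\rho_*)\to1 .$$
*Hence $\sqrt{NT}(\hat\beta_{\widehat G}-\beta^0)\to\infty$ in probability. Any interval that contains $\hat\beta_{\widehat G}$ and has length $o_p(\rho_*)$, in particular length $O_p((NT)^{-1/2})$, covers $\beta^0$ with probability tending to zero.*

*(b) If also $G_*\le\bar G$, then $\hat\beta_{\lfloor G_*\rfloor}-\beta^0=O_p(\rho_*)$.*

For constant $\varepsilon$, the two rate conditions reduce to $N=o(T^{1+d/2}/(\log N)^{2+d/2})$. As an example, take $N=T$ and ordinary individual effects, so that $d=1$. The within estimator has error of order $N^{-1}$, and so does the oracle of Section 2 with $G\ge\sqrt N$. The smallest error of the GFE estimator over $G\le\bar G$ is of exact order $N^{-4/5}$, reached at $G\asymp N^{2/5}$.

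For almost exact groups as in (3) and $N\asymp T$, the two rate conditions hold whenever $\varepsilon^2\ge N^{\kappa'}(NT)^{-1/2}$ for some $\kappa'>0$. If instead $\varepsilon^2=o((NT)^{-1/2})$, least squares on the $G^0$ true groups already has negligible bias. Up to an arbitrarily small power of $N$, spare groups therefore tolerate no more dispersion than a regression that ignores it.

## 5 Short Panels

Many applications have small $T$. There, a natural diagnostic is to check whether $\hat\beta_G$ settles down as $G$ grows. This section characterizes where it settles. Model (1) is dropped, several regressors are allowed, and $b$ in (2) ranges over a compact set $\mathcal B\subset\mathbb R^{d_x}$.

**Assumption 3.** *$T$ is fixed, and:*

*(a) $(y_i,x_i)\in\mathbb R^T\times\mathbb R^{T\times d_x}$ are i.i.d. with finite moments of order $2+\nu$ for some $\nu>0$;*

*(b) for each $b\in\mathcal B$, the residual $y_i-x_ib$ has a Lebesgue density $f_b$, and $b\mapsto f_b$ is continuous in $L^1$.*

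Part (b) holds whenever $y_i$ has a density conditional on $x_i$, because translation is continuous in $L^1$. It also holds with lagged outcomes if $y_i$ has a density given the initial conditions and the other regressors. In that case the residual is an affine function of $y_i$ with unit Jacobian, depending continuously on $b$.

Let
$$J(b)=\int f_b(z)^{T/(T+2)}\,dz,\qquad \mathcal B_*=\arg\min_{b\in\mathcal B}J(b).$$
The Rényi entropy of order $T/(T+2)$ is an increasing function of $J$. The function $J$ is finite by Hölder's inequality and part (a), and lower semicontinuous by Fatou's lemma. Hence $\mathcal B_*$ is nonempty and compact.

**Theorem 3.** *Suppose Assumption 3 holds. If $N\to\infty$, $G_1\to\infty$ and $G_1\le G_2=o(N)$, then*
$$\max_{G_1\le G\le G_2}\operatorname{dist}(\hat\beta_G,\mathcal B_*)\to_p0 .$$

When $\mathcal B_*$ is a single point, the estimates therefore stabilize over the whole range $[G_1,G_2]$, whether or not the population has groups. The limit need not be the true slope.

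**Corollary 2.** *Suppose Assumption 3 holds.*

*(a) If $(y_i,x_i)$ is jointly Gaussian, then $\mathcal B_*=\arg\min_{b\in\mathcal B}\det\operatorname{Var}(y_i-x_ib)$.*

*(b) Suppose (1) holds with $\mu_i=\alpha_i$, where $\alpha_i$ is bounded and not almost surely constant, $u_i,v_i\sim\mathcal N(0,I_T)$, and the three vectors are independent. If $\beta^0$ is interior to $\mathcal B$, then $\min\mathcal B_*>\beta^0$.*

The criterion in part (a) is the population criterion of Gaussian quasi-maximum likelihood with period dummies and an unrestricted error covariance. That is a random-effects estimator, since it treats the heterogeneity as uncorrelated with the regressors. Part (b) includes exactly grouped populations, so the stable value can be biased even when the GFE model is correct.

## 6 Conclusion and Lessons for Practice

A group that is used to fit noise is not available to fit heterogeneity. In the designs studied here, this has three consequences.

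i. A generous $G$ does not insure against groups being approximate. Under the conditions of Corollary 1, no choice of $G\le N/\log^2N$ supports intervals of the usual length.

ii. Weak separation that is almost harmless with a fixed number of groups can produce a much larger bias when many groups are fitted.

iii. In short panels, eventual stability of the estimates across $G$ shows neither that groups exist nor that the bias has been removed.

When heterogeneity may be continuous, methods designed for it, such as interactive effects (Bai, 2009) or those cited in the Introduction, are a safer basis for inference.

The results have limits. Theorems 1 and 2 use normality, and their bounds differ by logarithmic factors when $G\gg G_*$. Their lower bounds are uninformative below $r$. For constant $\varepsilon$ and growing $T$, this leaves open the range $T^{d/2}\lesssim G\lesssim N/T$, up to logarithms, in very wide panels. Finally, the local minima returned by iterative algorithms can behave differently from the global minimizer (González-Casasús, 2026; Lederman et al., 2026) and are not covered.

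# Appendix

Section A proves the theorems and corollaries, and Section B proves the lemmas they use. Throughout, $N$ is large and $L=\log N$. The positive constants $c,C$ may change between lines. Outside Section A.3 they depend only on $M,K,d$, unless a subscript indicates otherwise. Norms and inner products without subscripts are Euclidean or Frobenius.

## A Proofs of Main Results

### A.1 Proof of Theorem 1

Fix $G$ and drop it from $Q_G,\tau_G,\ell_G$. Put $\theta=T\tau$, so that $GT=N\theta^2$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-CN^{-p}$, where $p=2M+6$.

Let $\alpha,\mu,X,U,V$ be the $N\times T$ matrices of the variables in (1). Let $P_\gamma$ replace each row by its cell mean, and let $P_\gamma^\perp=I-P_\gamma$, so that $A(\gamma)=\|P_\gamma^\perp\alpha\|^2$. Within-cell cross-products can be written as averages over pairs:
$$\langle P_\gamma^\perp\mu,\alpha\rangle=\sum_{S\in\gamma}\frac1{2|S|}\sum_{i,j\in S}\langle\mu_i-\mu_j,\alpha_i-\alpha_j\rangle .$$
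Assumption 1(c) therefore gives
$$\|P^\perp_\gamma\mu\|^2\le M^2A(\gamma),\qquad A(\gamma)/M\le\langle P_\gamma^\perp\mu,\alpha\rangle\le MA(\gamma),\qquad A(\gamma)\le M^2NT. \tag{A.1}$$

In the lemmas, $W$ is any $N\times T$ matrix with i.i.d. rows $w_i\sim\mathcal N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/M,2M]$. For a collection $\mathcal F$ of disjoint nonempty subsets of $[N]$, define $A(\mathcal F)$ as for partitions. Its centered fit to the noise is
$$D(\mathcal F)=D_W(\mathcal F)=\sum_{S\in\mathcal F}\big(|S|\,\|\bar w_S\|^2-\operatorname{tr}\Sigma\big).$$
For $\gamma\in\Gamma_G$, this is $D(\gamma)=\|P_\gamma W\|^2-G\operatorname{tr}\Sigma$. If $\mathcal F$ has $k$ sets containing $k+q$ units in total, let
$$H(\mathcal F)=2A(\mathcal F)/\theta+q\ell+h(k)+h(q)+L,$$
where $h(n)=n\log(eN/n)$ and $h(0)=0$. The function $h$ is increasing on $[0,N]$, with $h(N)=N$.

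**Lemma A.1.** *Under Assumption 1, the following hold w.h.p.*

*(a) For every $\mathcal F$ with $k\le G$ sets, $|D(\mathcal F)|\le C\sqrt{kT\min\{H(\mathcal F),NL\}}+CNL$.*

*(b) For every $\gamma\in\Gamma_G$, $|\langle P_\gamma^\perp\alpha,W\rangle|+|\langle P_\gamma^\perp\mu,W\rangle|\le C\sqrt{A(\gamma)NL}$.*

*(c) For all nonempty $S,S'\subseteq[N]$,*
$$\big|\|W'z\|-\sqrt{\operatorname{tr}\Sigma}\,\|z\|\big|\le C\sqrt{nL}\,\|z\|,$$
*both for $z=\mathbb 1_S/|S|$ with $n=|S|$, and for $z=\mathbb 1_S/|S|-\mathbb 1_{S'}/|S'|$ with $n=|S|+|S'|$.*

Since $H(\gamma)\le2A(\gamma)/\theta+CN\ell$, part (a) implies that, for all $\gamma\in\Gamma_G$ and $\eta>0$,
$$|D(\gamma)|\le\eta A(\gamma)+C_\eta(N\theta\sqrt\ell+NL), \tag{A.2}$$
$$|D(\gamma)|\le CN\sqrt{TL}=o(NT),\qquad\|P_\gamma W\|^2\le C(GT+NL). \tag{A.3}$$

The second lemma is the resolution limit for a pure classification problem. Define
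$$\Psi(t)=\max_{\gamma\in\Gamma_G}\{D(\gamma)-tA(\gamma)\}.$$

**Lemma A.2.** *Under Assumption 1, there are positive constants $c_0$, $c_1\le1$ and $C_1\ge1$ with the following property. Suppose $4\le G\le c_0N$, $\theta\ge C_1L$ and $Q_{\lfloor G/2\rfloor}\le c_1\tau$. Then w.h.p., for every $\delta\le c_1\tau/\ell^4$ for which the effects are $(\delta,K)$-paired,*
$$\Psi(3)-\Psi(4)\ge cNT\delta/\ell-C\sqrt{NTL}.$$

**Proof of Theorem 1.** For $e\in\mathbb R$, let
$$W(e)=V-eU,\qquad R(e)=\alpha-e\mu+W(e),\qquad \mathrm{SSR}_\gamma(e)=\|P_\gamma^\perp R(e)\|^2 .$$
Then $\hat e=\hat\beta_G-\beta^0$ and the estimated partition $\hat\gamma$ jointly minimize $\mathrm{SSR}_\gamma(e)$.

Each bound below holds w.h.p. for a given $G$ and a given point of the grid introduced in step (c). There are at most $CN^{M+2}$ such pairs, so all the bounds hold together with probability approaching one.

(a) *Preliminary bounds.* Apply Lemma A.1 to $U$, $V$ and $U\pm V$. The last two have the same covariance, so
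$$4\langle P_\gamma U,V\rangle=D_{U+V}(\gamma)-D_{U-V}(\gamma).$$
Thus $\langle P_\gamma U,V\rangle$ obeys the bounds on $D(\gamma)$ in (A.2) and (A.3). Gaussian tail bounds also give $cNT\le\|U\|^2\le CNT$ and $|\langle U,V\rangle|\le C\sqrt{NTL}$.

For $c_0$ small, (A.1), (A.3) and Lemma A.1(b) imply that $\|P^\perp_\gamma U\|^2$ and $\|P^\perp_\gamma X\|^2$ lie in $[cNT,CNT]$ for all $\gamma$. The first-order condition for the slope is
$$\hat e\,\|P_{\hat\gamma}^\perp X\|^2=\langle P_{\hat\gamma}^\perp\mu,\alpha\rangle+\langle P_{\hat\gamma}^\perp\mu,V\rangle+\langle P_{\hat\gamma}^\perp\alpha,U\rangle+\langle P_{\hat\gamma}^\perp U,V\rangle. \tag{A.4}$$
The last three terms are $o(NT)$. By (A.1), $-o(1)\le\hat e\le\bar C$ for a constant $\bar C$ depending only on $M$.

Now decompose $\mathrm{SSR}_\gamma(e)=\Phi_\gamma(e)+\|P_\gamma^\perp W(e)\|^2$, where
$$\Phi_\gamma(e)=\|P_\gamma^\perp(\alpha-e\mu)\|^2+2\langle P_\gamma^\perp(\alpha-e\mu),W(e)\rangle .$$
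For bounded $e$, the cross term is at most $C\sqrt{A(\gamma)NL}$ in absolute value. Hence $\Phi_\gamma(e)\ge-o(NT)$. Using (A.1), we also have
$$A(\gamma)/8-CNL\le\Phi_\gamma(e)\le3A(\gamma)+CNL\qquad\text{if }|e|\le1/(2M). \tag{A.5}$$

(b) *The upper bound.* Let $\gamma^\circ$ attain $Q$. Expanding $\mathrm{SSR}_{\hat\gamma}(\hat e)\le\mathrm{SSR}_{\gamma^\circ}(0)$ gives
$$cNT\hat e^2+\Phi_{\hat\gamma}(\hat e)\le3NTQ+CNL+D_V(\hat\gamma)-D_V(\gamma^\circ)+2\hat e\langle P_{\hat\gamma}^\perp U,V\rangle. \tag{A.6}$$
By (A.3), $\hat e^2\le CQ+o(1)$. If $|\hat e|>1/(2M)$, then $Q\ge c$, and the upper bound follows from $\hat e\le\bar C$.

Otherwise, apply (A.5) on the left of (A.6), and (A.2) with small $\eta$ on the right. This yields
$$A(\hat\gamma)\le CNT(Q+\tau\sqrt\ell+r).$$
By (A.1), (A.2) and Lemma A.1(b), each term on the right of (A.4) satisfies the same bound in absolute value. This proves the upper bound in part (a).

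(c) *Leftover heterogeneity becomes bias.* The uniform bound on $\langle P_\gamma U,V\rangle$ is too crude for a lower bound, so I pass to partitions that depend only on the residuals. For each $e$ in the grid $(NT)^{-1}\mathbb Z\cap[-1,\bar C+1]$, let $\gamma_e$ minimize $\mathrm{SSR}_\gamma(e)$, with a fixed rule for ties. It is a function of $W(e)$ alone.

Abbreviate $W=W(e)$ and $P=P_{\gamma_e}$. Gaussian regression gives
$$U=-eWB+Z,\qquad B=(\Sigma_v+e^2\Sigma_u)^{-1}\Sigma_u,$$
where $Z$ is independent of $W$ and has i.i.d. centered Gaussian rows with covariance at most $\Sigma_u$. By (A.3) for $U$ and $V$, $\|PW\|^2\le C(GT+NL)$. Conditioning on $W$, and taking $c_0$ small, we obtain w.h.p.
$$|\langle Z,PW\rangle|\le C\sqrt{NTL},\qquad|\langle WB,PW\rangle|\le M^2\|PW\|^2\le\|U\|^2/2. \tag{A.7}$$

From now on, let $e$ be the grid point nearest to $\hat e$. The parabola $\mathrm{SSR}_{\hat\gamma}(\cdot)$ is minimized at $\hat e$, so
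$$\mathrm{SSR}_{\gamma_e}(e)\le\mathrm{SSR}_{\hat\gamma}(e)\le\mathrm{SSR}_{\hat\gamma}(\hat e)+C/(NT).$$
Re-estimating the slope at $\gamma_e$ lowers the left side by $\langle P^\perp X,R(e)\rangle^2/\|P^\perp X\|^2$, and cannot take it below the global minimum. Therefore $|\langle P^\perp X,R(e)\rangle|\le C$. On the other hand,
$$\begin{aligned}\langle P^\perp X,R(e)\rangle={}&\langle P^\perp\mu,\alpha\rangle-e\big\{\|P^\perp\mu\|^2+\|U\|^2-\langle WB,PW\rangle\big\}\\&+\langle P^\perp\mu,W\rangle+\langle P^\perp(\alpha-e\mu),U\rangle+\langle U,V\rangle-\langle Z,PW\rangle .\end{aligned}$$
By (A.7), the term in braces lies in $[cNT,CNT]$. The second line is at most $A(\gamma_e)/(2M)+CNTr$ in absolute value. With (A.1) and $|e-\hat e|\le1/(NT)$, it follows that
$$\hat e\ge c\,A(\gamma_e)/(NT)-Cr. \tag{A.8}$$
Since $A(\gamma_e)\ge NTQ$, this completes part (a).

(d) *The resolution limit.* If $\theta<C_1L$, then $\delta\le\tau\le C_1r$, and part (b) follows from part (a). If $e>1/(2M)$, it follows from $\delta\le\tau\le T^{-1/2}$.

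In the remaining case $|e|\le1/(2M)$, by step (a). The partition $\gamma_e$ maximizes $D_W(\gamma)-\Phi_\gamma(e)$. Hence, by (A.5),
$$\Psi(3)-CNL\le D_W(\gamma_e)\le\Psi(4)+4A(\gamma_e).$$
Lemma A.2 for $W=W(e)$ gives $A(\gamma_e)\ge cNT\delta/\ell-CNTr$. Substituting in (A.8) proves part (b). □

### A.2 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Distances are in $\|\cdot\|_T$. Note that $N/G\ge L^2$.

(a) *Approximation error.* Take $s^d=1/(2MG)$. A ball of radius $\varepsilon s/2$ that contains some $\alpha_i$ lies within distance $\varepsilon s$ of $\alpha_i$, so it contains at most $N/(2G)$ units. In any partition, at least half of the units are therefore farther than $\varepsilon s/2$ from their cell mean. Thus $Q_G\ge c\varepsilon^2G^{-2/d}$.

For $G\ge G_0:=\lceil2^dM\rceil$, take $s=2(M/G)^{1/d}$ and a maximal set of effects with pairwise distances above $\varepsilon s$. The balls of radius $\varepsilon s/2$ around them are disjoint and contain at least $N/G$ units each, so the set has at most $G$ points. Every unit is within $\varepsilon s$ of one of them. Thus $Q_G\le C\varepsilon^2G^{-2/d}$.

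(b) *The logarithmic factor.* For every $s>0$, the count in Assumption 2 is at most $MNs^d+M^2L$. Hence
$$\begin{aligned}\sum_je^{-\|\alpha_i-\alpha_j\|_T^2/\tau_G}&=\int_0^\infty\#\{j:\|\alpha_i-\alpha_j\|^2_T\le\tau_Gx\}e^{-x}dx\\&\le C\{N(\tau_G/\varepsilon^2)^{d/2}+L\}.\end{aligned}$$
Since $G(\tau_G/\varepsilon^2)^{d/2}=(G/G_*)^{1+d/4}$, we get $\ell_G\le C\Lambda_G$. Theorem 1(a) now gives part (b) and the first term of part (a).

(c) *Pairing.* Let $K_0=(2M^2)^{1/d}$, and let $s\le1$ satisfy $N(s/K_0)^d\ge ML$. Call two units neighbors if their distance lies in $(\varepsilon s/K_0,\varepsilon s]$. Each unit has between $Ns^d/(2M)$ and $MNs^d$ neighbors. Any set $I$ of units thus has at least $|I|/(2M^2)$ neighbors. Hall's marriage theorem, applied with $\lceil2M^2\rceil$ copies of each unit, shows that the effects are $(\varepsilon^2s^2,K)$-paired with $K=\max\{K_0^2,\lceil2M^2\rceil\}$.

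(d) *The second term of part (a).* Let $c'\in(0,1]$ be a small constant. If $G<2G_0+2$ or $\varepsilon^2G^{-2/d}>c'\tau_G$, the first term dominates the second up to a constant.

Otherwise $G\ge G_*$, and $Q_{\lfloor G/2\rfloor}\le c_1\tau_G$ by step (a). Take $\delta=\min\{\varepsilon^2,c'\tau_G/\Lambda_G^4\}$, which is at most $c_1\tau_G/\ell_G^4$ by step (b). With $s^2=\delta/\varepsilon^2$,
$$Gs^d\ge\min\{G,\ c(G/G_*)^{1+d/4}\Lambda_G^{-2d}\}\ge c .$$
So $Ns^d\ge cL^2$, and step (c) applies. Theorem 1(b) gives the second term. Averaging the two lower bounds proves part (a). □

**Proof of Corollary 1.** The hypotheses imply $r=o(\rho_*)$. For $G\le G_*$, we have $\varepsilon^2G^{-2/d}\ge\rho_*$. For $G>G_*$,
$$\tau_G\Lambda_G^{-5}=\rho_*(G/G_*)^{1/2}\Lambda_G^{-5}\ge c\rho_*,\qquad\varepsilon^2\Lambda_G^{-5}\ge c\rho_*N^{2\kappa/d}L^{-5}\ge\rho_* .$$
Part (a) follows from Theorem 2(a) and $\sqrt{NT}\rho_*=\sqrt{G_*}\to\infty$. Part (b) is Theorem 2(b) at $G=\lfloor G_*\rfloor$. □

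### A.3 Proofs of Theorem 3 and Corollary 2

For $f\ge0$ on $\mathbb R^T$, let
$$\mathcal V_G(f)=\inf_{|\mathcal C|\le G}\int\operatorname{dist}(z,\mathcal C)^2f(z)\,dz .$$
I use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). It states that there is a constant $q_T\in(0,\infty)$ such that, whenever $\int(1+\|z\|^{2+\nu})f<\infty$,
$$\lim_{G\to\infty}G^{2/T}\mathcal V_G(f)=\mathcal Z(f):=q_T\Big(\int f^{T/(T+2)}\Big)^{(T+2)/T}.$$
Both sides are homogeneous in $f$, so $f$ need not integrate to one.

**Proof of Theorem 3.** The estimator minimizes
$$\widehat{\mathcal V}_G(b)=\min_{|\mathcal C|\le G}\frac1N\sum_i\operatorname{dist}(y_i-x_ib,\mathcal C)^2 .$$
Fix $\eta\in(0,1)$.

(a) *Auxiliary centers.* For large $G$, there is a set $\mathcal D_G$ of at most $\eta G$ points such that
$$\operatorname{dist}(z,\mathcal D_G)^2\le C_\eta G^{-2/T}(1+\|z\|)^{2+\nu}\quad\text{for all }z.$$
To construct it, put $h_k=C'_\eta G^{-1/T}2^{k(1+\nu/2)}$. Take the origin and, for each $k\ge0$ with $h_k\le2^k$, an $h_k$-net of the ball of radius $2^k$. The nets have at most $\sum_k(3\cdot2^k/h_k)^T\le\eta G/2$ points when $C'_\eta$ is large. Every $z$ with $\|z\|\le2^k$ is within $h_k$ of $\mathcal D_G$, which gives the claim.

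(b) *A uniform law of large numbers.* Consider the functions
$$\phi(y,x)=G^{2/T}\operatorname{dist}(y-xb,\mathcal C\cup\mathcal D_G)^2,$$
for $G_1\le G\le G_2$, $b\in\mathcal B$ and $|\mathcal C|\le G$. I claim that their sample means converge uniformly to their expectations. By step (a) they have an integrable envelope, so it suffices to restrict them to $\{\|y\|+\|x\|\le R\}$ for fixed $R$.

On that set the functions are uniformly bounded, and only points of $\mathcal C$ in a fixed ball matter. Round these points and $b$ to nets of mesh $\zeta G^{-1/T}$. This changes $\sqrt\phi$ by at most $(1+R)\zeta$. The net of the ball has $O(G)$ points, and the size of the net of $\mathcal B$ is polynomial in $G$. There are thus $e^{O(G_2)}=e^{o(N)}$ rounded functions. Hoeffding's inequality and a union bound prove the claim, on letting $\zeta\to0$.

Fix $b_*\in\mathcal B_*$. Adding $\mathcal D_G$ to a set of centers can only lower the loss. Hence, uniformly in $G$ and $b$,
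$$\begin{aligned}G^{2/T}\widehat{\mathcal V}_G(b)&\ge G^{2/T}\mathcal V_{\lfloor(1+\eta)G\rfloor}(f_b)-o_p(1),\\ G^{2/T}\widehat{\mathcal V}_G(b_*)&\le G^{2/T}\mathcal V_{\lfloor(1-\eta)G\rfloor}(f_{b_*})+o_p(1).\end{aligned} \tag{A.9}$$

(c) *A lower limit along sequences.* If $b_n\to b$ and $k_n\to\infty$, then
$$\liminf_n k_n^{2/T}\mathcal V_{k_n}(f_{b_n})\ge\mathcal Z(f_b).$$
To see this, pass to a subsequence that attains the lower limit and along which $f_{b_n}\to f_b$ almost everywhere. The functions $\underline f_m=\inf_{n\ge m}f_{b_n}$ increase to $f_b$. Since $\mathcal V_k$ is monotone in $f$, Zador's theorem bounds the lower limit from below by $\mathcal Z(\underline f_m)$ for each $m$. Monotone convergence gives the claim.

(d) *Conclusion.* Fix $t>0$ and let $\mathcal B'=\{b\in\mathcal B:\operatorname{dist}(b,\mathcal B_*)\ge t\}$, which we may assume is nonempty. By lower semicontinuity, $z':=\min_{\mathcal B'}\mathcal Z(f_b)>\mathcal Z(f_{b_*})$. By step (c) and compactness,
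$$\liminf_{k\to\infty}\ \inf_{b\in\mathcal B'}k^{2/T}\mathcal V_k(f_b)\ge z' .$$
Choose $\eta$ so that $(1+\eta)^{-2/T}z'>(1-\eta)^{-2/T}\mathcal Z(f_{b_*})$. By (A.9), with probability approaching one, $\inf_{\mathcal B'}\widehat{\mathcal V}_G>\widehat{\mathcal V}_G(b_*)$ for every $G\in[G_1,G_2]$. □

**Proof of Corollary 2.** For a Gaussian density, $J(b)$ is a constant times $\{\det\operatorname{Var}(y_i-x_ib)\}^{1/(T+2)}$. This gives part (a).

For part (b), put $\varrho=T/(T+2)$. Let $\varphi_s$ be the density of $s\alpha_i+v_i$, and let $J_0(s)=\int\varphi_s^\varrho$. By scaling,
$$J(\beta^0+e)=(1+e^2)^{T(1-\varrho)/2}J_0\big((1-e)/\sqrt{1+e^2}\big).$$
Let $m_s(z)$ and $\Omega_s(z)$ be the conditional mean and variance of $\alpha_i$ given $s\alpha_i+v_i=z$. Differentiation gives $\partial_s\varphi_s=-\operatorname{div}(\varphi_sm_s)$ and $\operatorname{div}m_s=s\operatorname{tr}\Omega_s$. The Gaussian tails justify integration by parts, so for $s>0$,
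$$J_0'(s)=-\varrho\int\varphi_s^{\varrho-1}\operatorname{div}(\varphi_sm_s)=(1-\varrho)\,s\int\varphi_s^\varrho\operatorname{tr}\Omega_s>0 .$$
If $e<0$, the argument of $J_0$ exceeds one, so $J(\beta^0+e)>J(\beta^0)$. Moreover, $J'(\beta^0)=-J_0'(1)<0$. Hence every minimizer exceeds $\beta^0$. □

## B Proofs of Auxiliary Results

Two standard inequalities are used. Each holds with probability at least $1-2e^{-x}$.

- The sum of the squared norms of $k$ independent $\mathcal N(0,\Sigma)$ vectors is within $C(\sqrt{kTx}+x)$ of its mean (Laurent and Massart, 2000, Lemma 1).
- A $\lambda$-Lipschitz function of a standard Gaussian vector is within $\lambda\sqrt{2x}$ of its mean (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).

**Proof of Lemma A.1.** For part (a), choose in each $S\in\mathcal F$ a leader $j$ whose effect is nearest to $\bar\alpha_S$. Then $\sum_{i\in S}\|\alpha_i-\alpha_j\|^2\le2A(\{S\})$. A collection of type $(k,q)$ is determined by its $k$ leaders and by $q$ pairs, each consisting of a non-leader and its leader.

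Let $\omega=\max_j\sum_ie^{-\|\alpha_i-\alpha_j\|^2/\theta}$, so that $G\omega\le Ne^\ell$. Then
$$\sum_{\mathcal F\text{ of type }(k,q)}e^{-2A(\mathcal F)/\theta}\le\binom Nk\frac{(k\omega)^q}{q!}\le e^{h(k)+q\ell+h(q)}.$$
There are at most $N^2$ types, so $\sum_{\mathcal F}e^{-H(\mathcal F)}\le N$. There are also at most $(N+1)^N$ collections. Apply the first standard inequality with $x=\min\{H(\mathcal F)+(p+1)L,\,3NL\}$ and take a union bound.

For part (b), each inner product is centered Gaussian with variance at most $CA(\gamma)$, and there are at most $N^N$ partitions.

For part (c), $W'z/\|z\|\sim\mathcal N(0,\Sigma)$ whenever $z\ne0$. Its norm has mean within $C$ of $\sqrt{\operatorname{tr}\Sigma}$. There are at most $2(2N)^n$ vectors $z$ for each $n$. Apply the second standard inequality with $x=CnL$ and take a union bound. □

The next lemma shows that a fit to the noise of order $N\theta$ is always available.

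**Lemma B.1.** *If $4\le G\le N/4$, then $\mathbb E\Psi(4)\ge cN\theta-4NTQ_{\lfloor G/2\rfloor}$.*

**Proof.** Start from a partition attaining $Q_{\lfloor G/2\rfloor}$, and put $n=\lfloor N/(2G)\rfloor\ge2$. Its cells contain at least $N/(2n)-G/2\ge G/2$ disjoint blocks of $2n$ units. Select $\lfloor G/4\rfloor$ blocks. Each will be split in two according to the noise.

The remaining units number at least $3N/4$ and lie in at most $G/2$ cells. Refine those cells nonrandomly so that there are $G$ cells in total. They contribute zero to $\mathbb ED$, and no refinement increases $A$.

Within a selected block, form $n$ pairs of units, with noise differences $z_1,\dots,z_n$. Set $Z_1=z_1$ and $Z_k=Z_{k-1}\pm z_k$, choosing the sign so that
$$\|Z_k\|^2=\|Z_{k-1}\|^2+\|z_k\|^2+2|\langle z_k,Z_{k-1}\rangle| .$$
The signs divide the block into two halves whose noise sums differ by $Z_n$. These halves contribute
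$$\frac{\|\sum_{i\in\text{block}}w_i\|^2+\|Z_n\|^2}{2n}-2\operatorname{tr}\Sigma$$
to $D$. The expectation of this contribution is $n^{-1}\sum_{k=2}^n\mathbb E|\langle z_k,Z_{k-1}\rangle|$.

Now $z_k$ is independent of $Z_{k-1}$, and $\|Z_{k-1}\|^2\ge\sum_{l<k}\|z_l\|^2$. So the $k$th term is at least $c\sqrt{(k-1)T}$. Each block thus contributes at least $c\sqrt{nT}$ in expectation, and the total is at least $c\sqrt{GNT}=cN\theta$. □

**Proof of Lemma A.2.** Write $F(\gamma)=D(\gamma)-4A(\gamma)$, and let $\gamma^*=\gamma^*(W)$ maximize it. The maximizer is almost surely unique, because distinct partitions give distinct polynomials in $W$. Put $\bar A=\mathbb EA(\gamma^*)$. The proof has five steps.

(a) *Reduction to an expectation.* Since $\theta\ge L$, (A.3) gives $\max_\gamma\|P_\gamma W\|\le R_0:=C\sqrt{GT}$ w.h.p. Let $\psi(x)=x^2$ for $x\le R_0$, and $\psi(x)=2R_0x-R_0^2$ otherwise.

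In the definition of $\Psi(t)$, replace $\|P_\gamma W\|^2$ by $\psi(\|P_\gamma W\|)$. The result is a $2R_0$-Lipschitz function of $W$. It equals $\Psi(t)$ w.h.p. and never differs from it by more than $\|W\|^2$. By Cauchy–Schwarz, the two expectations differ by at most $CNT\cdot N^{-p/2}=o(1)$. Hence, w.h.p.,
$$|\Psi(t)-\mathbb E\Psi(t)|\le C\sqrt{GTL}=C\theta\sqrt{NL},\qquad t\in\{3,4\}. \tag{B.1}$$
Since $\Psi(3)-\Psi(4)\ge A(\gamma^*)$, it suffices to prove
$$\bar A\ge cNT\delta/\ell. \tag{B.2}$$

(b) *Many units lie in cells of moderate size.* For $c_1$ small, Lemma B.1 and (B.1) give $F(\gamma^*)\ge c_2N\theta$ w.h.p., where $c_2>0$ does not depend on $c_1$. In particular $A(\gamma^*)\le D(\gamma^*)/4$. Combining this with (A.2) for $\eta=1$ gives, w.h.p.,
$$c_2N\theta\le D(\gamma^*)\le CN\theta\sqrt\ell. \tag{B.3}$$
Treating the exceptional event as in step (a), we also have $\mathbb E|D(\gamma^*)|\le CN\theta\sqrt\ell$.

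Let $\bar m=C_2\ell N/G$, and let $n^*$ be the number of units whose cell in $\gamma^*$ has size between $2$ and $\bar m$. I claim that, for suitable constants $C_2$ and $\eta\in(0,1)$, w.h.p.
$$A(\gamma^*)\le\eta N\theta\quad\Longrightarrow\quad n^*>\eta N/\ell .$$

Suppose that $A(\gamma^*)\le\eta N\theta$ but $n^*\le\eta N/\ell$. Let $\mathcal F_1$ collect the cells larger than $\bar m$, and $\mathcal F_2$ the others. The collection $\mathcal F_1$ has at most $G/(C_2\ell)$ sets, and $H(\mathcal F_1)\le CN\ell$. For $\mathcal F_2$ we have $k\le c_0N$ and $q\le n^*$, so
$$H(\mathcal F_2)\le N\chi,\qquad\chi=3\eta+c_0\log(e/c_0)+\eta\log(e/\eta)+L/N .$$
Lemma A.1(a) then gives
$$D(\gamma^*)=D(\mathcal F_1)+D(\mathcal F_2)\le CN\theta\big(C_2^{-1/2}+\chi^{1/2}+C_1^{-1}\big).$$
This contradicts (B.3) once $C_2,C_1$ are large and $\eta,c_0$ are small, which proves the claim.

If $\mathbb P(A(\gamma^*)>\eta N\theta)\ge1/2$, then (B.2) holds, because $T\delta\le\theta$. We may therefore assume that
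$$\mathbb En^*\ge\eta N/(3\ell). \tag{B.4}$$
Note also that $\bar mL/T=C_2\ell L/\theta^2\le2C_2/C_1^2$. This can be made as small as needed by increasing $C_1$.

(c) *Exchanging partners produces a near-tie.* Fix $i$, and let $j=j(i)$ and $\Delta_i=\|\alpha_i-\alpha_j\|^2\in[T\delta/K,T\delta]$. Let $\sigma$ exchange $i$ and $j$, acting on partitions and on the rows of $W$. Let $\gamma'$ maximize $D(\gamma)-4A(\sigma\gamma)$. Since $D_W(\gamma)=D_{\sigma W}(\sigma\gamma)$, we have $\sigma\gamma'=\gamma^*(\sigma W)$. Thus
$$(\sigma\gamma',\sigma W)\ \text{ has the same law as }\ (\gamma^*,W). \tag{B.5}$$

Let $b_k(\gamma)$ be the average of $\|\alpha_l-\alpha_k\|^2$ over the units $l$ in the cell of $k$. Then $\sum_kb_k(\gamma)=2A(\gamma)$, and $b_k(\gamma)$ is at least the squared norm of the $k$th row $(P_\gamma^\perp\alpha)_k$. Exchanging $\alpha_i$ and $\alpha_j$ changes $\alpha$ by a matrix of squared norm $2\Delta_i$. Therefore, for every $\gamma$,
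$$\begin{aligned}A(\sigma\gamma)-A(\gamma)&\le2\langle(P_\gamma^\perp\alpha)_i-(P_\gamma^\perp\alpha)_j,\ \alpha_j-\alpha_i\rangle+2\Delta_i\\&\le b_i(\gamma)+b_j(\gamma)+4\Delta_i .\end{aligned}$$
By the optimality of $\gamma'$, the gap $\mathrm{gap}_i=F(\gamma^*)-F(\gamma')\ge0$ satisfies
$$\mathrm{gap}_i\le4\{A(\sigma\gamma^*)-A(\gamma^*)\}+4\{A(\gamma')-A(\sigma\gamma')\}.$$
The two terms have the same law, by (B.5). Summing over $i$, and using that $j(\cdot)$ is at most $K$-to-one,
$$\sum_i\mathbb E\,\mathrm{gap}_i\le C(\bar A+NT\delta). \tag{B.6}$$

(d) *The two cells have different noise means.* Let $S$ and $S'$ be the cells of $i$ in $\gamma^*$ and $\gamma'$, with sizes $m$ and $m'$. Let $E_i$ be the event that Lemma A.1(c) holds and
$$2\le m\le\bar m,\qquad b_i(\gamma^*)\le\Delta_i/24,\qquad b_j(\sigma\gamma')\le\Delta_i/24 .$$
By Markov's inequality and (B.5),
$$\sum_i\mathbb P(E_i)\ge\mathbb En^*-C\bar A/(T\delta)-o(1).$$
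In view of (B.4), either (B.2) holds or
$$\sum_i\mathbb P(E_i)\ge\eta N/(6\ell). \tag{B.7}$$
Assume the latter, and work on $E_i$.

Every $k\in S\cap S'$ other than $i$ satisfies
$$\|\alpha_k-\alpha_i\|^2+\|\alpha_{\sigma k}-\alpha_j\|^2\ge\Delta_i/2 .$$
The sum of the left side over such $k$ is at most $m\,b_i(\gamma^*)+m'b_j(\sigma\gamma')$. Hence $|S\cap S'|\le1+(m+m')/12$.

Put $z=\mathbb 1_S/m-\mathbb 1_{S'}/m'$ and $n=\min\{m,m'\}\le\bar m$. Since $m+m'\ge3$,
$$\|z\|^2=\frac{m+m'-2|S\cap S'|}{mm'}\ge\frac{m+m'}{6mm'}\ge\frac1{6n}.$$
If $\max\{m,m'\}\le4n$, Lemma A.1(c) gives
$$\|W'z\|\ge\big(\sqrt{\operatorname{tr}\Sigma}-C\sqrt{5\bar mL}\big)\|z\| .$$
Otherwise, apply it to the two cells separately. The triangle inequality then gives
$$\|W'z\|\ge\tfrac12\sqrt{\operatorname{tr}\Sigma/n}-2C\sqrt L .$$
Since $\bar mL/T$ is small, in both cases
$$\|\bar w_S-\bar w_{S'}\|=\|W'z\|\ge c\sqrt{T/n}\quad\text{on }E_i. \tag{B.8}$$

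(e) *Such near-ties are rare.* Let $s\in(0,1)$ and $\lambda=1-\sqrt{1-s^2}\le s^2$. Obtain $W^s$ from $W$ by replacing $w_i$ with $(1-\lambda)w_i+s\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $W$. Then $W^s$ has the same law as $W$.

For any partition $\gamma$ in which $i$ has cell $I$, direct expansion gives
$$D_{W^s}(\gamma)-D_W(\gamma)=-\kappa_i(\gamma)+2s\langle\xi,\tilde w_I\rangle+\frac{s^2(\|\xi\|^2-\operatorname{tr}\Sigma)}{|I|}, \tag{B.9}$$
where $\tilde w_I=\bar w_I-\lambda w_i/|I|$ and
$$\kappa_i(\gamma)=\frac1{|I|}\Big\{s^2(\|w_i\|^2-\operatorname{tr}\Sigma)+2\lambda\sum_{k\in I\setminus\{i\}}\langle w_i,w_k\rangle\Big\}.$$
Put $\bar\kappa_i=\mathbb E\kappa_i(\gamma^*)$. By (B.5), $\mathbb E\kappa_i(\gamma')=\bar\kappa_j$.

Let $Y$ and $Y'$ be the values of $D_{W^s}-4A$ at $\gamma^*$ and $\gamma'$, both partitions still being computed from $W$. By (B.9),
$$\mathbb EY=\mathbb E\Psi(4)-\bar\kappa_i,\qquad\mathbb EY'=\mathbb E\Psi(4)-\mathbb E\,\mathrm{gap}_i-\bar\kappa_j .$$
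Since $W^s$ and $W$ have the same law, $\mathbb E\max\{Y,Y'\}\le\mathbb E\Psi(4)$. This implies that $\bar\kappa_i\ge0$ for every $i$. Using $2\max\{Y,Y'\}=Y+Y'+|Y-Y'|$, it also implies
$$\mathbb E|Y-Y'|\le\mathbb E\,\mathrm{gap}_i+\bar\kappa_i+\bar\kappa_j. \tag{B.10}$$

Consider first the left side of (B.10). Given $W$, the difference $Y-Y'$ is an even function of $\xi$ plus $2s\langle\xi,\tilde w_S-\tilde w_{S'}\rangle$. By the symmetry of $\xi$,
$$\mathbb E\big[|Y-Y'|\,\big|\,W\big]\ge cs\|\tilde w_S-\tilde w_{S'}\| .$$
On $E_i$ we have $\|w_i\|\le C\sqrt T$, by Lemma A.1(c). So (B.8) gives
$$\|\tilde w_S-\tilde w_{S'}\|\ge c\sqrt{T/n}-Cs^2\sqrt T/n .$$
For $s$ below a small constant, this is at least a constant times $\sqrt{T/\bar m}=\theta/\sqrt{C_2\ell}$. Hence
$$\mathbb E|Y-Y'|\ge cs\,\theta\ell^{-1/2}\,\mathbb P(E_i).$$

For the right side of (B.10), let $m_k$ be the size of the cell of $k$ in $\gamma^*$, and let $D_0=\sum_k(\|w_k\|^2-\operatorname{tr}\Sigma)/m_k$. Then
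$$\sum_k\kappa_k(\gamma^*)=s^2D_0+2\lambda\{D(\gamma^*)-D_0\}.$$
Since $\sum_km_k^{-2}\le G$, Cauchy–Schwarz gives $\mathbb E|D_0|\le C\sqrt{GNT}=CN\theta$. With the bound on $\mathbb E|D(\gamma^*)|$ from step (b), we obtain $\sum_k\bar\kappa_k\le Cs^2N\theta\sqrt\ell$. Because the $\bar\kappa_k$ are nonnegative, $\sum_i\bar\kappa_{j(i)}\le K\sum_k\bar\kappa_k$.

Now sum (B.10) over $i$ and use (B.6) and (B.7):
$$cs\,N\theta\ell^{-3/2}\le C(\bar A+NT\delta)+Cs^2N\theta\ell^{1/2}.$$
Taking $s$ to be a small constant times $\ell^{-2}$ yields
$$\bar A+NT\delta\ge c_3N\theta\ell^{-7/2},$$
where $c_3>0$ does not depend on $c_1$. Finally, $NT\delta\le c_1N\theta\ell^{-4}$. Choosing $c_1\le c_3/2$ gives $\bar A\ge NT\delta$. This proves (B.2), and hence the lemma. □
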